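# A Direct Correctness Proof for Realizability Tableaux of Safety Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermo, Lucio and Sánchez gave a tableau method for LTL specifications $\alpha\wedge\Box\psi$, where $\alpha$ is Boolean and $\psi$ uses next and bounded temporal operators. Their main result is that a specification is realizable exactly when its tableau is open, and that an open tableau contains a correct system. Their argument passes through two auxiliary safety games.

We give a short proof that uses neither game. One equivalence, which describes the effect of reading a letter at a node, turns an open tableau into a strategy for the system and a closed tableau into a strategy for the environment. The proof needs the normal form and the loop test to be valid on finite words as well as on infinite ones. The original method meets this requirement after a correction to the quantifiers in its printed loop test, which otherwise accepts an unrealizable specification.

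## 1 Introduction

Linear Temporal Logic (LTL) describes the behaviour of systems that interact forever with an environment. A specification is *realizable* if some system satisfies it whatever the environment does, and *synthesis* is the construction of such a system [11].

Hermo, Lucio and Sánchez [9] treat both problems, for a safety fragment of LTL, with an AND-OR tableau. The difficulty can be seen in

$$\psi=(\bigcirc e\wedge\bigcirc s)\vee(\bigcirc\neg e\wedge\bigcirc\neg s),$$

where the environment controls $e$ and the system controls $s$. Copying $e$ into $s$ realizes $\Box\psi$, yet the system cannot enforce either disjunct. The *terse normal form* of [9] therefore splits cases only on the present values of the variables and keeps all future alternatives together.

The main result of [9] (Proposition 13, Theorem 1 and Corollary 3) is that the tableau algorithm terminates, decides realizability and yields a winning strategy. The proof reduces realizability to a safety game on histories, relates that game to a second game on sets of formulas, and relates the second game to the tableau. It relies on pre-witnesses, saturated sets and the determinacy of safety games.

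We go directly from the tableau to the strategies. A word satisfies the label of a node exactly when its first letter fits one of the node's moves and the rest of the word satisfies the next label. Induction on the length of a word then shows that an open tableau gives a correct system. Induction on the height of a node shows that a closed tableau gives a winning environment.

The contributions are:

- A self-contained proof of termination, soundness, completeness and strategy extraction. It covers every terse normal form in the sense of Definition 1, every sound inconsistency test, and every reflexive loop test that is sound on finite and infinite words.
- Two corrections to definitions printed in [9], each with a counterexample. The quantifiers in the loop test must be exchanged. In the auxiliary game, the system must choose the covering. We recover the statement about the corrected game as a corollary.

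**Related Work.** The calculus and the theorem are due to Hermo, Lucio and Sánchez [9]. A conference version is [10], and implementation is studied in [1]. Our numbering, comparisons and corrections refer to [9] only.

The ingredients of our proof are known. The one-step equivalence is a form of formula progression [3], which also underlies AND-OR search for synthesis on finite traces [4,7]. Our semantics on finite words is the weak semantics of Eisner et al. [6], a version of which is used in [9]. Stopping a play at its first cycle goes back to Ehrenfeucht and Mycielski [5] and is studied in general in [2]. Orders on the positions of safety games are exploited by antichain algorithms [8]. What we add is the short argument for this calculus. It assumes no result from these papers.

**Outline of the paper.** Sections 2–4 present the specifications, the normal form and the tableaux, and prove termination. Section 5 contains examples. Section 6 proves correctness, and Section 7 concludes.

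## 2 Safety Specifications and Games

### 2.1 Safety Specifications

Let $\mathcal X$ and $\mathcal Y$ be disjoint finite sets of variables, each Boolean or of a finite enumerated type. A *letter* $v+w$ consists of a valuation $v$ of $\mathcal X$ and a valuation $w$ of $\mathcal Y$. A *word* is a finite or infinite sequence of letters, and a *trace* is an infinite word. We write $\sigma^j$ for $\sigma$ without its first $j$ letters. This is the empty word $\epsilon$ if $\sigma$ has at most $j$ letters.

The literals $\ell$ are $p$, $\neg p$, $x=c$, $\neg(x=c)$, $\mathbf T$ and $\mathbf F$. As in [9], *safety formulas* are taken in negation normal form:

$$\eta::=\ell\mid\eta\wedge\eta\mid\eta\vee\eta\mid\bigcirc\eta\mid\Box_{[n,m]}\eta\mid\Diamond_{[n,m]}\eta\qquad(0\le n\le m).$$

We fix a *safety specification* $\varphi=\alpha\wedge\Box\psi$, where $\alpha$ is Boolean and $\psi$ is a safety formula. Satisfaction is defined on all words, with the usual clauses for $\wedge$ and $\vee$:

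- $\sigma\models\ell$ iff $\sigma=\epsilon$ or the first letter of $\sigma$ satisfies $\ell$.
- $\sigma\models\bigcirc\eta$ iff $\sigma^1\models\eta$.
- $\sigma\models\Box_{[n,m]}\eta$ iff $\sigma^j\models\eta$ for all $j\in[n,m]$.
- $\sigma\models\Diamond_{[n,m]}\eta$ iff $\sigma^j\models\eta$ for some $j\in[n,m]$.
- $\sigma\models\Box\eta$ iff $\sigma^j\models\eta$ for all $j\ge0$.

On traces this is ordinary LTL semantics, and $\epsilon$ satisfies every formula. A set of formulas stands for its conjunction. *Entailment $\models$ and equivalence $\equiv$ between formulas always refer to all words.*

Propositional laws remain valid, since $\epsilon$ satisfies both sides and literals are classical on every other word. From $(\sigma^i)^j=\sigma^{i+j}$ we get $\Box\psi\equiv\psi\wedge\bigcirc\Box\psi$ and the *unfolding laws*, where $n<m$:

$$
\begin{aligned}
\Box_{[n,n]}\beta&\equiv\bigcirc^n\beta,&\qquad\Box_{[n,m]}\beta&\equiv\bigcirc^n\beta\wedge\bigcirc\Box_{[n,m-1]}\beta,\\
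\Diamond_{[n,n]}\beta&\equiv\bigcirc^n\beta,&\Diamond_{[n,m]}\beta&\equiv\bigcirc^n\beta\vee\bigcirc\Diamond_{[n,m-1]}\beta.
\end{aligned}\tag{1}
$$

**Lemma 1.** *If every finite prefix of a trace $\sigma$ satisfies $\varphi$, then $\sigma\models\varphi$.*

*Proof.* The truth of a safety formula depends only on the first $d$ letters of a word, for some $d$. Indeed, take $d=1$ for a literal, take the maximum at $\wedge$ and $\vee$, add $1$ at $\bigcirc$, and add $m$ at an interval $[n,m]$. Choose $d$ for both $\alpha$ and $\psi$. For each $t$, the prefix of length $t+d$ satisfies $\varphi$, so $\sigma\models\alpha$ and $\sigma^t\models\psi$. ∎

### 2.2 Realizability

In each round Eve, the environment, chooses a valuation $v$ of $\mathcal X$. Then Sally, the system, chooses a valuation $w$ of $\mathcal Y$. Both see all earlier choices. The letters $v+w$ form a trace, called the *outcome*.

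Sally *realizes* a formula if she has a strategy all of whose outcomes satisfy it, and the formula is then *realizable*. Eve *refutes* it if she has a strategy none of whose outcomes satisfies it. These cannot both hold, because the two strategies could be played against each other.

## 3 Terse Normal Form

A *from-next* formula is a formula $\bigcirc\beta$, or a formula $\Box_{[n,m]}\beta$ or $\Diamond_{[n,m]}\beta$ with $n\ge1$. A *strict-future* formula is a nonempty disjunction of conjunctions of from-next formulas, where the empty conjunction is $\mathbf T$. We treat disjunctions of conjunctions as sets of sets.

A *move* is a formula $\pi=\mathcal L(\pi)\wedge\mathcal F(\pi)$, where $\mathcal F(\pi)$ is strict-future and $\mathcal L(\pi)$ is a set of literals satisfied by some letter. A letter *fits* $\pi$ if it satisfies $\mathcal L(\pi)$.

Let $\mathrm{cl}(\eta)$ be the least set that contains $\eta$ and is closed under subformulas and under passing from a left side of (1) to its right side. It is finite, by structural induction. An interval formula $O_{[n,m]}\beta$ adds to $\mathrm{cl}(\beta)$ at most the formulas $\bigcirc^j\beta$ for $j\le n$ and, for $n\le k\le m$, the formula $O_{[n,k]}\beta$, its unfolding and $\bigcirc O_{[n,k]}\beta$.

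**Definition 1 (TNF).** A *terse normal form* of $\eta$ is a finite set $M$ of moves such that:

1. $\eta\equiv\bigvee M$, where $\bigvee\emptyset=\mathbf F$;
2. no letter fits two different moves of $M$;
3. the from-next formulas in $M$ belong to $\mathrm{cl}(\eta)$.

**Proposition 1.** *Every safety formula has a TNF, and one can be computed.*

*Proof.* Repeatedly unfold the interval formulas with $n=0$ that are not under a temporal operator. Each step replaces such a formula by its argument, possibly joined to a $\bigcirc$-formula, so the process stops. The result is a positive Boolean combination of literals and from-next formulas.

For each letter $a$, replace these literals by their values under $a$ and put the result in disjunctive normal form. Unless it is $\mathbf F$, conjoin it with the literals that describe $a$. The resulting moves form a TNF. ∎

The construction in [9] can group many letters into one move. It uses only (1) and propositional laws, and it stops when any two moves contain complementary literals. So its output, with contradictory sets of literals discarded, also satisfies Definition 1. Everything below holds for any choice of TNFs.

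**Definition 2.** A set $J$ of moves is an *$\mathcal X$-covering*, or simply a *covering*, if for every $v$ there is a $w$ such that $v+w$ fits a move of $J$. It is *minimal* if no proper subset is a covering.

Every finite covering contains a minimal one.

Given a move $\pi$, unfold once each interval formula among the conjuncts of $\mathcal F(\pi)$, and restore disjunctive normal form. These intervals start at $n\ge1$, so the result has the form $\bigvee_i\bigwedge_j\bigcirc\beta_{ij}$. Put $\pi^\downarrow=\bigvee_i\bigwedge_j\beta_{ij}$. Then $\mathcal F(\pi)\equiv\bigcirc\pi^\downarrow$. Hence, for every letter $a$ and word $\sigma$,

$$a\sigma\models\pi\wedge\bigcirc\Box\psi\quad\text{iff}\quad a\text{ fits }\pi\ \text{ and }\ \sigma\models\pi^\downarrow\wedge\Box\psi.\tag{2}$$

## 4 Realizability Tableaux

A tableau is a tree in which each node $n$ is labelled by a set $\tau(n)$ of formulas. We omit $\mathbf T$ from labels.

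### 4.1 Subsumption and Inconsistency

Branches are ended by an inconsistency test and a loop test $\lessdot$. We use only the following properties of these tests.

- **(I)** No trace satisfies an inconsistent label, and a label containing $\mathbf F$ is inconsistent.
- **(S)** The relation $\lessdot$ is reflexive, and $\Phi\lessdot\Phi'$ implies $\Phi\models\Phi'$.

The tests of [9] are built from a relation $\beta\sqsubseteq\gamma$, read "$\beta$ subsumes $\gamma$". It has propositional rules such as $\beta\sqsubseteq\beta$, $\beta\wedge\gamma\sqsubseteq\beta$ and $\beta\sqsubseteq\beta\vee\gamma$. For intervals $I\subseteq I'$ it has the rules

$$\Diamond_I\beta\sqsubseteq\Diamond_{I'}\beta,\qquad\Box_{I'}\beta\sqsubseteq\Box_I\beta,\qquad\Box_I\beta\sqsubseteq\Diamond_{I'}\beta,$$

where $\bigcirc^k$ counts as an operator with interval $[k,k]$. By the semantic clauses, each rule is an entailment on all words.

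A label is inconsistent if it contains $\mathbf F$, or contradictory literals on an enumerated variable, or $\beta$ and the negation normal form of $\neg\gamma$ with $\beta\sqsubseteq\gamma$. Thus (I) holds.

We put $\Phi\lessdot\Phi'$ if *every member of $\Phi'$ is subsumed by some member of $\Phi$*. For disjunctions of conjunctions, $\bigvee_i\Delta_i\sqsubseteq\bigvee_j\Gamma_j$ holds if for each $i$ there is a $j$ with $\Delta_i\lessdot\Gamma_j$. Both clauses preserve entailment, so (S) holds.

Definition 10 of [9] asks instead that every member of $\Phi$ subsume some member of $\Phi'$. This violates (S), as Example 2 shows. We regard it as a misprint, because Proposition 5 of [9] asserts the entailment in (S) for finite words.

### 4.2 Tableau Rules

We give the rules in the order in which Algorithm 1 of [9] applies them. The root has label $\{\alpha,\Box\psi\}$ and is a *state node*. To expand a state node $n$ with label $\Phi\cup\{\Box\psi\}$, choose a TNF $M(n)$ of $\Phi\wedge\psi$.

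- **Rule $(\Box\mathbf F)$.** If $M(n)$ is not a covering, the only child of $n$ is the failure leaf $\{\mathbf F,\Box\psi\}$.
- **Rule $(\Box\Vert)$.** Otherwise $n$ has one OR-child $c$ for each minimal covering $J\subseteq M(n)$. This *covering node* has label $\{\bigvee J,\Box\psi\}$, and we put $M(c)=J$.
- **Rule $(\Box\&)$.** A covering node $c$ has one AND-child $\{\pi,\bigcirc\Box\psi\}$ for each $\pi\in M(c)$.
- **Saturation.** Below this child, a finite path without branching separates the literals of $\pi$ and rewrites $\mathcal F(\pi)$ into $\bigvee_i\bigwedge_j\bigcirc\beta_{ij}$, as in Section 3. All labels on this path are equivalent.
- **Rule $(\bigcirc)$.** The last node of the path has one child, the state node $\{\pi^\downarrow,\Box\psi\}$.

Saturation does not branch because a strict-future formula is always rewritten in place. This is the purpose of the marked disjunction $\ddot\vee$ of [9].

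Labels may also be simplified, by splitting conjunctions and by deleting conjuncts or disjuncts that subsumption shows to be redundant. This affects neither their meaning nor the count in Proposition 2, so we keep writing $\{\pi^\downarrow,\Box\psi\}$.

**Definition 3.** A *completed tableau* for $\varphi$ is obtained by expanding every node except the following leaves.

- A *failure leaf* is a node with an inconsistent label.
- A *success leaf* is a state or covering node $n$ that has a *companion*. This is a state or covering node $n_0$ above $n$ such that $\tau(n_0)\lessdot\tau(n)$ and $(\bigcirc)$ is applied between $n_0$ and $n$.

The two tests are applied in this order. They are compulsory at state nodes and optional at covering and saturation nodes.

**Definition 4.** A *bunch* is a nonempty set of branches that passes through all children of every covering node it passes through. It is *successful* if all its branches end in success leaves. A tableau is *open* if it has a successful bunch, and *closed* otherwise.

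### 4.3 The Tableau Algorithm

**Proposition 2.** *If $\lessdot$ is reflexive, every completed tableau is finite.*

*Proof.* Let $K=\mathrm{cl}(\alpha\wedge\psi)$. By Definition 1(3) and the construction of $\pi^\downarrow$, every state label consists of $\Box\psi$ and disjunctions of conjunctions of members of $K$. There are finitely many such labels. By reflexivity, none occurs at two expanded state nodes of one branch. This bounds the number of state nodes on a branch. Finally, expanding a state node down to the next state nodes creates only finitely many nodes. ∎

Call a node *closed* if its subtree has no successful bunch. Then:

- a leaf is closed iff it is a failure leaf;
- an expanded covering node is closed iff some child is closed;
- any other expanded node is closed iff all its children are closed.

Algorithm 1 of [9] evaluates this recursion depth first, with its call on a covering applying $(\Box\&)$. It therefore terminates and reports whether a completed tableau is open.

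## 5 Examples

In these examples $e\in\mathcal X$, $s\in\mathcal Y$, and the root is $\{\Box\psi\}$.

*Example 1.* The formula $\psi$ of the introduction is a single move without literals. It leads to $\{\theta,\Box\psi\}$, where $\theta=(e\wedge s)\vee(\neg e\wedge\neg s)$. This node has the moves $e\wedge s\wedge\psi$ and $\neg e\wedge\neg s\wedge\psi$, which form a minimal covering. Both lead to $\{\theta,\Box\psi\}$ again, so the tableau is open.

*Example 2 (the loop test).* For $\psi=\bigcirc e$, the specification is unrealizable. The only state node that follows the root is $\{e,\Box\psi\}$. Every member of the root label subsumes a member of this label, so the test printed in [9] makes the tableau open. With the corrected test the node is expanded, and $(\Box\mathbf F)$ closes it.

*Example 3 (finite words).* For $\psi=\bigcirc\bigcirc\mathbf F$, the root is followed by $\{\bigcirc\mathbf F,\Box\psi\}$. No trace satisfies the root, so a loop test that is sound only on traces could accept this node. Property (S) forbids this, because a word of length two satisfies $\Box\psi$ but not $\bigcirc\mathbf F$.

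*Example 4 (choosing the covering).* Each of the two moves of $\psi=\neg s\vee(s\wedge\bigcirc e)$ is a minimal covering. The first leads back to $\{\Box\psi\}$, so the tableau is open. In the game printed in [9, Section 6.1], Eve selects both the covering and the move. She wins by selecting $s\wedge\bigcirc e$, since $\{e,\Box\psi\}$ has no covering. For the game to agree with the tableau, Sally must select the covering.

## 6 Correctness

### 6.1 Soundness and Completeness

**Lemma 2.** *Let $n$ be an expanded state node or a covering node. For every letter $a$ and word $\sigma$,*

$$a\sigma\models\tau(n)\quad\text{iff}\quad a\text{ fits some }\pi\in M(n)\text{ with }\sigma\models\pi^\downarrow\wedge\Box\psi.$$

*Proof.* We have $\tau(n)\equiv\bigvee M(n)\wedge\bigcirc\Box\psi$. For a state node this follows from $\Box\psi\equiv\psi\wedge\bigcirc\Box\psi$ and Definition 1(1). For a covering node it follows from the same law, since each move entails $\psi$. Now apply (2). ∎

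**Theorem 1.** *Consider any completed tableau for a safety specification $\varphi$, built with tests that satisfy* (I) *and* (S).

*(a) Every successful bunch yields a finite-state strategy with which Sally realizes $\varphi$.*

*(b) If the tableau is closed, it yields a strategy with which Eve refutes $\varphi$.*

*Proof.* (a) Let $H$ be a successful bunch. Sally keeps a token on the nodes of $H$, initially at the root.

At the start of a round she brings the token to an expanded covering node. To do so, she descends from any expanded state node to a child in $H$, and jumps from any leaf to its companion. This process ends: a jump decreases the number of applications of $(\bigcirc)$ above the token, a descent preserves it, and no two descents are consecutive. At each step the new label entails the old one, by Definition 1(1) for a descent and by (S) for a jump.

Let $c$ be the covering node reached, and let Eve play $v$. Since $M(c)$ is a covering, there are $w$ and $\pi\in M(c)$ such that $v+w$ fits $\pi$. Sally answers $w$ and moves the token down to the state node $\{\pi^\downarrow,\Box\psi\}$. This node exists and lies in $H$, because $H$ contains all children of $c$ and no failure leaf. Fixing all these choices in advance gives a finite-state strategy.

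We claim that every finite word produced from a state node $n$ of $H$ satisfies $\tau(n)$. We use induction on its length, for all $n$ at once. The empty word satisfies every label. For a word $a\lambda$, let $c$ and $\pi$ be as in its first round. By induction, $\lambda\models\pi^\downarrow\wedge\Box\psi$. Lemma 2 gives $a\lambda\models\tau(c)$, and $\tau(c)\models\tau(n)$. This proves the claim.

At the root, the claim says that every finite prefix of every outcome satisfies $\varphi$. By Lemma 1, so does every outcome.

(b) We show by induction on height that Eve refutes the label of every closed state node $n$. If $n$ is a failure leaf, any strategy does so, by (I). Suppose then that $n$ is expanded.

Each minimal covering $J\subseteq M(n)$ contains a move $\pi_J$ such that Eve refutes $\pi_J^\downarrow\wedge\Box\psi$. To find it, start at the covering node of $J$, which is closed, and descend through closed nodes.

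- If we reach a state node, its label is $\{\pi_J^\downarrow,\Box\psi\}$ for some $\pi_J\in J$, and the induction hypothesis applies.
- If we reach a failure leaf first, its label is entailed by $\pi_J\wedge\bigcirc\Box\psi$ for some $\pi_J\in J$. Some letter fits $\pi_J$, so by (I) and (2) no trace satisfies $\pi_J^\downarrow\wedge\Box\psi$. Any strategy refutes it.

Remove all the moves $\pi_J$ from $M(n)$. What remains contains no minimal covering, so it is not a covering. (Under $(\Box\mathbf F)$ there is nothing to remove.) Hence there is a $v$ such that no letter $v+w$ fits a remaining move.

Eve plays $v$, and Sally answers some $w$. If $v+w$ fits no move of $M(n)$, every continuation violates $\tau(n)$, by Lemma 2. Otherwise $v+w$ fits some $\pi_J$, and by Definition 1(2) it fits no other move. Eve continues with her strategy against $\pi_J^\downarrow\wedge\Box\psi$. By Lemma 2, the outcome violates $\tau(n)$. ∎

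No formula is both realized and refuted. Together with Proposition 2, this gives the main result of [9].

**Corollary 1.** *With tests that satisfy* (I) *and* (S)*, in particular those of Section 4.1, the tableau algorithm terminates, and $\varphi$ is realizable if and only if its completed tableau is open. Every successful bunch represents a winning strategy for Sally.*

### 6.2 Tableau Games

Theorem 1 of [9] is phrased in terms of a game. We did not need this game, but its corrected form is covered by the same proof. Play on the possibly infinite tree that the rules generate when the loop test is switched off. Sally chooses a minimal covering at each state node, and Eve chooses a move at each covering node. Eve wins if the play reaches a failure leaf.

**Corollary 2.** *Under* (I) *and* (S)*, a completed tableau for $\varphi$ is closed if and only if Eve wins this game.*

*Proof.* Suppose Eve has a winning strategy. The plays that follow it form a finitely branching tree without infinite branches, hence a finite tree. The proof of Theorem 1(b) applies with "closed" meaning "in this tree". So $\varphi$ is unrealizable, and the tableau is closed by Corollary 1.

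Otherwise, let $H$ be the set of nodes from which Eve has no winning strategy. It contains the root and no failure leaf. It contains all children of its covering nodes and some child of each of its other nodes. The proof of Theorem 1(a), now without jumps or the claim of finite memory, shows that $\varphi$ is realizable. So the tableau is open. ∎

## 7 Conclusions

The correctness of the tableaux of Hermo, Lucio and Sánchez, with the corrected loop test, follows from Lemma 2 and two inductions. The proof also shows what each part of the method is for. Sally's strategy needs the coverings and the soundness of the loop test on finite words. Eve's strategy needs the presence of all minimal coverings and the fact that a letter fits at most one move. Termination needs a finite closure and a reflexive loop test. An implementation can therefore change its normal form or strengthen its tests by checking only Definition 1, (I) and (S).
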